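# THE RADIUS OF CONVERGENCE OF THE FULL-STEP FOOTPOINT ALGORITHM – REACH AND THE CHOICE OF PROJECTION

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* optimization, orthogonal projection onto a manifold, reach, domain of convergence.

## 1. Introduction

This work starts from the analysis by Pottmann and Hofer [10] of the minimization of a positive definite quadratic function over an $m$-dimensional surface $\Phi\subset\mathbb R^n$. In the metric defined by the function, one seeks the point $\mathbf p^*\in\Phi$ closest to the unconstrained minimizer $\mathbf p$. With the full step $s=1$, their algorithm repeats two operations.

1. Project $\mathbf p$ orthogonally into the tangent space at the current iterate $\mathbf x$, obtaining $\mathbf p_T$.
2. Project $\mathbf p_T$ back onto $\Phi$, obtaining $\mathbf x_+$.

They prove local linear convergence when $d=\|\mathbf p-\mathbf p^*\|$ is smaller than the relevant curvature radii at $\mathbf p^*$. They also show that the projection chosen in step 2 has no influence on the rate. We ask *how far away the algorithm may be started, and whether step 2 matters for that*.

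The appropriate global substitute for the curvature radius is the *reach* [6], the supremum of all $\rho$ such that every point at distance less than $\rho$ from $\Phi$ has a unique closest point on $\Phi$. Throughout, $\Phi$ is a connected $C^1$ submanifold without boundary, closed as a subset of $\mathbb R^n$, with $1\le m<n$ and reach at least $\rho>0$. We assume $d<\rho$ and write $r=\|\mathbf x-\mathbf p\|$. We compare three versions of step 2, each assumed to be carried out exactly.

- **(N)** *Projection along the normal space:* $\mathbf x_+=\mathbf p_T+\mathbf w$.
- **(O)** *Orthogonal projection:* $\mathbf x_+$ is the point of $\Phi$ closest to $\mathbf p_T$.
- **(C)** *Central projection:* $\mathbf x_+=\mathbf x+(1-\|\mathbf w\|/\rho)(\mathbf p_T-\mathbf x)+\mathbf w$.

In (N) and (C), $\mathbf w$ is any normal vector at $\mathbf x$ with $\|\mathbf w\|\le\rho$ for which $\mathbf x_+\in\Phi$. Thus (C) moves $\mathbf p_T$ towards the center of a ball of radius $\rho$ tangent to $\Phi$ at $\mathbf x$. For a hypersurface this amounts to bisection on one of two segments. Versions (N) and (O) are classical [1, 11], and (C) is modelled on the gnomonic projection of the sphere.

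A point inside a sphere of radius $\rho$ has a second footpoint at distance $2\rho-d$, where the algorithm is stationary. So no guarantee can extend beyond $r<2\rho-d$. We show that the full step attains this bound, provided step 2 is chosen well.

- With (C), in every dimension and codimension, the algorithm converges monotonically from every start with $r<2\rho-d$ (Theorem 2).
- With (O), the same holds for hypersurfaces and for curves (Theorems 3 and 4).
- With (N), it converges for $r<\rho$. For $d\ge(\sqrt2-1)\rho$ this radius is exact, because there can be a 2-cycle at $r=\rho$ (Theorem 1).

For (O) with $2\le m\le n-2$ we obtain only the radius $\sqrt{\rho^2+(\rho-d)^2}$. Whether $2\rho-d$ holds there remains open.

Footpoint methods are surveyed in [9], and local constants for Riemannian Gauss–Newton iterations are given in [4]. Stationarity guarantees for small steps on sets of positive reach appear in [5]. The closest result we know is due to Balashov, Polyak and Tremba [2, Section 3.4]. They treat (N) on hypersurfaces for $s<2/(L_1+2L/\rho)$, where $L$ and $L_1$ are Lipschitz constants of the objective and its gradient. For $\frac12r^2$ we have $L_1=1$ and $L\ge r$, so the full step is covered only for $r<\rho/2$. The usual descent estimate cannot give $2\rho-d$: in that ball, the Hessian of $\frac12r^2$ on $\Phi$ can have eigenvalues larger than $2$.

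## 2. Tangent balls and the distance function

In all proofs we scale to $\rho=1$. Let $\delta$ be the distance to $\Phi$. Let $T_{\mathbf u}$ and $N_{\mathbf u}$ denote the linear tangent and normal spaces at $\mathbf u$, and also the orthogonal projectors onto them. By Federer [6, Theorems 4.8 and 4.18], the closest point map $\pi$ is continuous on $\{\delta<1\}$, and reach at least $1$ is equivalent to

$$\|N_{\mathbf u}(\mathbf v-\mathbf u)\|\le\tfrac12\|\mathbf v-\mathbf u\|^2\qquad(\mathbf u,\mathbf v\in\Phi).\tag{1}$$

Hence $\delta(\mathbf u+\mathbf w)=\|\mathbf w\|$ for $\mathbf w\in N_{\mathbf u}$ with $\|\mathbf w\|\le1$. In particular, $\delta=1$ on the *normal sphere* of $\mathbf u$, which consists of the points $\mathbf u+\mathbf w$ with $\mathbf w\in N_{\mathbf u}$ and $\|\mathbf w\|=1$.

We also need an upper bound for $\delta$. For $\mathbf u\in\Phi$ and any $\mathbf z$,

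$$(1+\delta(\mathbf z))^2\le1+2\|N_{\mathbf u}(\mathbf z-\mathbf u)\|+\|\mathbf z-\mathbf u\|^2.\tag{2}$$

To prove it, take $\mathbf u=0$ and set $t(s)=\delta(s\mathbf z)$, $g=2t+t^2$. Consider $s>0$ at which the Lipschitz function $t$ is differentiable. If $t>0$, write a closest point as $s\mathbf z-t\nu$ with a unit normal $\nu$, so that $t'=\nu\cdot\mathbf z$. Applying (1) at that point gives
$$2(st'-t)\le s^2\|\mathbf z\|^2-2stt'+t^2,$$
that is, $(g/s)'\le\|\mathbf z\|^2$. If $t=0$, then $g=g'=0$ and the same inequality holds. Since $g(s)/s\to2\|N_{\mathbf u}\mathbf z\|$ as $s\to0$, integration yields (2).

Next let $\mathbf u,\mathbf v\in\Phi$, let $\nu\in N_{\mathbf u}$ be a unit vector, and put $l=\|\mathbf u-\mathbf v\|$. Apply (2) at $\mathbf v$ to both points $\mathbf u\pm\nu$ and add. With (1), this gives $2-l^2\le2\sqrt{\|N_{\mathbf v}\nu\|^2+l^4/4}$, and therefore

$$\|T_{\mathbf v}\nu\|\le\|\mathbf u-\mathbf v\|.\tag{3}$$

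A sharper bound on the variation of tangent spaces is given in [3].

To study one iteration, place the origin at $\mathbf x$ and write
$$\mathbf p_T=a\mathbf e,\qquad\mathbf p=a\mathbf e+b\mathbf n,\qquad r^2=a^2+b^2,\qquad c=\sqrt{1+a^2}.$$
Here $a,b\ge0$, $\mathbf e$ is a unit tangent vector and $\mathbf n$ is a unit normal vector. We put $r_+=\|\mathbf x_+-\mathbf p\|$. Let $H$ be the $(m+1)$-dimensional space spanned by $T_{\mathbf x}$ and $\mathbf n$. From (2) we read off $\delta(\mathbf p_T)\le c-1$, and

$$\mathbf z\in H,\ \delta(\mathbf z)=1\quad\Longrightarrow\quad\|\mathbf z+\mathbf n\|\ge2\ \text{ or }\ \|\mathbf z-\mathbf n\|\ge2.\tag{4}$$

Since $\delta(\mathbf n)=1$, we have $\|\mathbf p-\mathbf n\|\ge1-d$, which means

$$b\le b_0:=d+\tfrac12(r^2-d^2).\tag{5}$$

Now suppose $r+d<2$. For $\mathbf z=\mathbf x-\mathbf p^*=(\mathbf p-\mathbf p^*)-a\mathbf e-b\mathbf n$, inequality (1) gives $\|\mathbf z\|^2\le\frac12(d+b)\|\mathbf z\|^2+a\|\mathbf z\|$. Thus

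$$\|\mathbf x-\mathbf p^*\|\le\frac{2a}{2-r-d}.\tag{6}$$

So $\mathbf p^*$ is the only footpoint with $r<2-d$. Moreover $\delta(\mathbf p_T)<1$, so that (O) is well defined. Otherwise we would have $a^2\ge3$ and $b\ge1-d$, hence $r^2\ge(2-d)^2$.

Finally, we will use Stewart's identity. For $\mathbf o=(1-\lambda)\mathbf z_0+\lambda\mathbf z_1$ it reads

$$\|\mathbf z-\mathbf o\|^2=(1-\lambda)\|\mathbf z-\mathbf z_0\|^2+\lambda\|\mathbf z-\mathbf z_1\|^2-\lambda(1-\lambda)\|\mathbf z_0-\mathbf z_1\|^2.\tag{7}$$

## 3. The radius of convergence of the full step

We say that the algorithm *converges monotonically for $r<R$* if, from each such start and for all permitted choices in step 2, the iterates exist and tend to $\mathbf p^*$, and $r$ decreases strictly until $\mathbf p^*$ is reached.

For $R\le2-d$ it suffices to show that, whenever $r<R$ and $a>0$, a successor exists and every successor satisfies $r_+<r$. Indeed, the distances then decrease to a limit, and a subsequence of the pairs $(\mathbf x_k,\mathbf x_{k+1})$ converges to a pair of points at this limit distance. All three rules are given by closed conditions, so the second point is a successor of the first. The first point therefore has $a=0$ and equals $\mathbf p^*$ by (6). Thus $r_k\to d$ and $\mathbf x_k\to\mathbf p^*$.

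**3.1. First estimates, and the influence of step 2.** We begin with existence. For (C), consider the discs
$$\{(1-\|\mathbf w\|)s\mathbf p_T+\mathbf w:\ \mathbf w\in N_{\mathbf x},\ \|\mathbf w\|\le1\},\qquad0\le s\le1.$$
Their common boundary, the normal sphere of $\mathbf x$, misses $\Phi$. The disc for $s=0$ meets $\Phi$ only at $\mathbf x$, and does so transversally. By homotopy invariance of the intersection number modulo 2 [7], the disc for $s=1$ meets $\Phi$ as well. If $a<1$, the same argument applies to the discs $\{s\mathbf p_T+\mathbf w\}$ and gives a successor for (N).

For (N), inequality (1) gives $\|\mathbf w\|\le1-\sqrt{1-a^2}$. If $r<1$, then $b<\sqrt{1-a^2}$, and so
$$r_+-b\le\|\mathbf w\|\le\frac{a^2}{1+\sqrt{1-a^2}}<\frac{a^2}{r+b}=r-b.$$
For (O) and $b<1$ we get in the same way

$$r_+-b\le c-1=\frac{a^2}{c+1}<\frac{a^2}{r+b}=r-b.\tag{8}$$

By (5), the condition $b<1$ holds whenever $r^2<1+(1-d)^2$.

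To see the limits of (N), let $\Phi$ be a unit $m$-sphere, now centered at the origin. Take $\mathbf p$ in its span with $\|\mathbf p\|=D=1+d$, and let $\theta$ be the angle between $\mathbf x$ and $\mathbf p$.

Suppose $\sqrt2\le D<2$ and $\cos\theta=D/2$. Then $r=1$, and the origin, $\mathbf x$, $\mathbf p$ and $\mathbf p-\mathbf x$ form a rhombus. The intersections of $\mathbf p+N_{\mathbf x}$ with $\Phi$ have distances $2-D^2/2$ and $D^2/2$ from $\mathbf p_T$, and they coincide if $D=\sqrt2$. The only successor is therefore $\mathbf p-\mathbf x$, whose successor is $\mathbf x$ again.

Suppose instead $1<D<\sqrt2$. Then no successor exists once $a=D\sin\theta>1$. This first occurs just beyond the angle at which $a=1$, and there $b=1-\sqrt{2d+d^2}<1-d$.

**Theorem 1.** *In every dimension and codimension, the full-step algorithm converges monotonically for $r<\rho$ with (N), and for $r<\sqrt{\rho^2+(\rho-d)^2}$ with (O). For every $0<d<\rho$, there is a start on a sphere of radius $\rho$, within the second radius, from which (N) fails. For $d\ge(\sqrt2-1)\rho$ it has a 2-cycle with $r=\rho$.*

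*Remark 1.* The radius $\sqrt{\rho^2+(\rho-d)^2}$ also occurs in [8, Theorem 9], as the sharp bound for contractibility of intersections of balls with a set of positive reach. Beyond it, $b$ may exceed $\rho$, and (8) is no longer available.

**3.2. Central projection in arbitrary codimension.** Let $r+d<2$ and $a>0$. We assume that a successor for (C) has $r_+\ge r$, and derive two contradictory inequalities. The idea is that a failed step would force two centers of tangent balls, lying on one normal sphere, to be more than $2$ apart.

Write
$$\mathbf x_+=\mu a\mathbf e+\mathbf w,\qquad\eta=\|\mathbf w\|,\qquad\mu=1-\eta,\qquad h=-\mathbf w\cdot\mathbf n\le\eta.$$
Inequality (1) reads $2\eta\le\mu^2a^2+\eta^2$, that is, $\mu\ge1/c$. Hence $\ell:=\|\mathbf x_+-\mathbf p_T\|=\eta c\le c-1$.

*Step 1: consequences of $r_+\ge r$.* Since $r_+^2=b^2+\ell^2+2bh$, our assumption is

$$a^2\le\ell^2+2bh.\tag{9}$$

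In particular $\eta>0$. Inserting $\ell\le c-1$ and $h\le(c-1)/c$ gives $c\le b$, so that
$$1<c\le b<r<2.$$
Put $\Delta=r-b=a^2/(r+b)$ and $X=\mu\Delta$. From $r^2=b^2+c^2-1\le b^2c^2$ we get
$$\ell\le\frac{a^2}{c+1}\le b\Delta<2\Delta.$$
With $a^2=2b\Delta+\Delta^2$, inequality (9) now gives
$$2(h-\Delta)\ge-\frac{\ell^2-\Delta^2}{b}\ge-\frac{3\ell^2}{4b}\ge-\frac34\ell\Delta.$$
Since $1<c<2$, it follows that
$$2(h-X)\ge\eta\Delta\left(2-\tfrac34c\right)\ge\eta\Delta/c.$$
Thus $0<X<h\le\eta<1$. Moreover $\eta-X\le\eta(1-X)$, and $\eta-X<2\Delta/c-\Delta/c=\Delta/c$. Multiplying these two bounds yields

$$(\eta-X)^2<2(h-X)(1-X).\tag{10}$$

*Step 2: a chord of a normal sphere.* Let $\mathbf y=\mu a\mathbf e-h\mathbf n$ be the orthogonal projection of $\mathbf x_+$ into $H$. Set
$$\gamma=\frac{1+h}{\mu},\qquad\lambda=\frac2{1+b+\gamma},\qquad\lambda'=\frac\lambda\mu.$$
Then $1<\gamma\le2c-1<1+b$. Both $\lambda$ and $\lambda'$ lie in $(0,1)$, the latter because $\mu(1+b)>1$. The segments $[-\mathbf n,\mathbf p]$ and $[\mathbf n,\mathbf y]$ cross at
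$$\mathbf o=-\mathbf n+\lambda(\mathbf p+\mathbf n)=\mathbf n+\lambda'(\mathbf y-\mathbf n),$$
and we have $\mathbf o+\mathbf n=\lambda(a\mathbf e+(1+b)\mathbf n)$ and $\mathbf o-\mathbf n=\lambda(a\mathbf e-\gamma\mathbf n)$. Using $a^2\le b^2-1$ and $b<2$, we find

$$\|\mathbf o-\mathbf n\|^2\le\|\mathbf o+\mathbf n\|^2\le\frac{8b(b+1)}{(2+b)^2}<3,\tag{11}$$

as well as $\|\mathbf o\|^2-1=\lambda^2\big(a^2-\gamma(1+b)\big)<0$.

Hence $\delta(\mathbf o)<1$. Let $\mathbf u=\pi(\mathbf o)$. The affine spaces $\mathbf u+N_{\mathbf u}$ and $H$ both contain $\mathbf o$, and their dimensions add up to $n+1$. So they share a line through $\mathbf o$. This line meets the normal sphere of $\mathbf u$ in two points $\mathbf z^\pm\in H$, one on each side of $\mathbf o$, with

$$\delta(\mathbf z^\pm)=1,\qquad\|\mathbf z^+-\mathbf o\|+\|\mathbf z^--\mathbf o\|\le2.\tag{12}$$

By (11), every chord through $\mathbf o$ of the ball of radius $2$ about $\mathbf n$, or about $-\mathbf n$, is longer than $2$. Each of these two open balls therefore contains at least one of the points $\mathbf z^\pm$. By (4), neither point lies in both. We may thus label them so that
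$$\|\mathbf z^++\mathbf n\|\ge2,\qquad\|\mathbf z^--\mathbf n\|\ge2.$$

*Step 3: the length of the chord.* We have $\|\mathbf z^+-\mathbf p\|\ge1-d>r-1>0$ and $\|\mathbf p+\mathbf n\|^2=(r+1)^2-2\Delta$. Identity (7) on $[-\mathbf n,\mathbf p]$ then gives $\|\mathbf z^+-\mathbf o\|\ge\lambda S$, where $S\ge0$ is defined by
$$S^2=(\gamma-\Delta)^2+(b+\gamma-1)\Delta=\gamma^2-\Delta(\gamma+1-r).$$
Next, $\|\mathbf z^--\mathbf x_+\|\ge1$ and $\mathbf z^-\in H$ imply $\|\mathbf z^--\mathbf y\|^2\ge1-\eta^2+h^2$. Identity (7) on $[\mathbf n,\mathbf y]$, together with (12), gives
$$(2-\lambda S)^2\ge4(1-\lambda')+\lambda'(1-\eta^2+h^2)-\lambda'(1-\lambda')\mu^2(a^2+\gamma^2).$$
We expand, use $\lambda(a^2+\gamma^2-S^2)=2\Delta$, and divide by $\lambda'$. The result is

$$4\mu S\le4+2h+\eta^2+\mu^2a^2-2X.\tag{13}$$

On the left, $\mu^2S^2=(1+h)^2-Y$ with $Y=X(1+h+\mu-\mu r)$. Since $0<Y<2X<2h$, we have $\mu S\ge1+h-Y/2$. On the right, $\mu^2a^2=2\mu rX-X^2$. Substituting both into (13), the terms containing $r$ cancel and leave
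$$2h-2X(h+\mu)\le\eta^2-X^2.$$
With $\mu=1-\eta$, this is $2(h-X)(1-X)\le(\eta-X)^2$, which contradicts (10).

**Theorem 2.** *Let $\Phi$ have reach at least $\rho$ and arbitrary dimension and codimension, and let $d<\rho$. With the central projection (C), the full-step algorithm converges monotonically for $r<2\rho-d$.*

**3.3. Orthogonal projection onto a hypersurface.** Version (O) requires no knowledge of $\rho$. For $m=n-1$ we show that $r+d<2$ implies $r_+\le b_0$, with $b_0$ as in (5). This suffices, because

$$r-b_0=\tfrac12(r-d)(2-d-r).\tag{14}$$

A closed connected hypersurface separates $\mathbb R^n$. Let $\sigma=\pm\delta$ be the signed distance, with $\sigma(\mathbf n)=1$. It is 1-Lipschitz. Let $\nu$ be the unit normal field pointing to the positive side, so that $\sigma(\mathbf u\pm\nu(\mathbf u))=\pm1$. Put $t=\sigma(\mathbf p_T)\in(-1,1)$ and, in this subsection, $\Delta=b_0-b\ge0$.

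**(a)** Let $t\ge0$. With $\lambda=2/(2+b)$, the segments $[-\mathbf n,\mathbf p]$ and $[\mathbf n,\mathbf p_T]$ meet at
$$\mathbf o=-\mathbf n+\lambda(\mathbf p+\mathbf n)=\mathbf n+\lambda(\mathbf p_T-\mathbf n).$$
The Lipschitz property along these segments gives
$$2\sigma(\mathbf o)\le d-1+\|\mathbf p+\mathbf n\|\le d+r<2,\qquad2\sigma(\mathbf o)\ge1+t-c>-2.$$
So $\mathbf o$ lies between the points $\mathbf z^\pm=\mathbf u\pm\nu(\mathbf u)$, where $\mathbf u=\pi(\mathbf o)$. The Lipschitz property also gives
$$\|\mathbf z^++\mathbf n\|\ge2,\quad\|\mathbf z^+-\mathbf p\|\ge1-d,\quad\|\mathbf z^--\mathbf n\|\ge2,\quad\|\mathbf z^--\mathbf p_T\|\ge1+t.$$
By (7), we have $\|\mathbf z^+-\mathbf o\|\ge\lambda S$, where now $S\ge0$ is defined by

$$S^2=(1-d)^2+b(2-b_0)=(r^2-b_0^2)+(1-\Delta)^2+b\Delta.\tag{15}$$

Applying (7) to $\mathbf z^-$ gives
$$(2-\lambda S)^2\ge4(1-\lambda)+\lambda(1+t)^2-\lambda(1-\lambda)c^2.$$
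Since $c^2-S^2=(2+b)\Delta$, this simplifies to
$$(1+t)^2\le(2-S)^2+b\Delta.$$
The first expression in (15) shows $S^2\le1+b(2-b)\le2$. So if $S\ge1$, then $(1+t)^2\le1+2\Delta$. If $S<1$, the second expression and (14) show $b\Delta\le S^2-(1-\Delta)^2$ and $1-S\le\Delta$. Hence
$$(1+t)^2\le2+2(1-S)^2-(1-\Delta)^2\le(1+\Delta)^2.$$
In both cases $t\le\Delta$, and so $r_+\le b+t\le b_0$.

**(b)** Let $t=-\tau<0$. With $\nu=\nu(\mathbf x_+)$ and $\kappa=\nu\cdot\mathbf n$, we have $\mathbf x_+=\mathbf p_T+\tau\nu$ and $r_+^2=b^2+\tau^2-2b\tau\kappa$. The Lipschitz property gives
$$\|\mathbf p_T+(1+\tau)\nu+\mathbf n\|^2\ge4,\qquad\|\mathbf p_T-(1-\tau)\nu-\mathbf n\|^2\ge4.$$
Dividing by $1+\tau$ and $1-\tau$ respectively, and adding, we obtain
$$2\kappa\ge\frac{2-a^2+\tau^2}{1-\tau^2}.$$
Note that $b_0\ge\frac12(a^2+b^2)$ and $\tau\le c-1\le a^2/2$. There are three possibilities.

- If $a^2\le1+2\tau^2$, then $\kappa\ge\frac12$ and $r_+\le\max(b,\tau)\le b_0$.
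- If $1+2\tau^2<a^2\le1+2\tau$, then $\kappa\ge0$ and $r_+^2\le b^2+\tau^2\le\big(\frac12(1+b^2)+\tau^2\big)^2\le b_0^2$.
- If $a^2>1+2\tau$, then $r_+\le b+\tau\le\frac12(1+b^2)+\frac12(a^2-1)\le b_0$.

**Theorem 3.** *Let $\Phi$ be a hypersurface of reach at least $\rho$, and let $r+d<2\rho$. A full step with the orthogonal projection (O) satisfies*
$$r_+-d\le\frac{r+d}{2\rho}\,(r-d).$$
*In particular, the algorithm converges monotonically for $r<2\rho-d$.*

*Remark 2.* The estimate implies $2-d-r_+\ge\frac12(2-d-r)(2-d+r)$. Hence every iteration multiplies the quantity $(r-d)/(2\rho-d-r)$ by at most $\rho/(2\rho-d)$, on the whole ball.

**3.4. Orthogonal projection onto a curve.** Let $m=1$, $r+d<2$ and $a>0$. By (8) we may assume $b\ge1$, so $a^2<3$.

Follow $\Phi$ from $\mathbf x$ in the direction $\mathbf e$. By (6), the distance to $\mathbf p$ decreases strictly until $\mathbf p^*$ is reached. It is reached, because bounded parts of $\Phi$ have finite length. It suffices to show that $\mathbf x_+$ lies on this arc and differs from $\mathbf x$.

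Since $\delta(s\mathbf p_T)<1$, the path $\pi(s\mathbf p_T)$, $0\le s\le1$, is continuous. It leaves $\mathbf x$ in the direction $\mathbf e$ and never returns, because $s\mathbf p_T\notin N_{\mathbf x}$ for $s>0$. So it can leave the arc only if $\pi(s\mathbf p_T)=\mathbf p^*$ for some $s<1$.

Suppose this happens. The line through $s\mathbf p_T$ and $\mathbf p$ then meets the normal sphere of $\mathbf p^*$ in a point $\mathbf z^+$ beyond $\mathbf p$ and in a point $\mathbf z^-$ beyond $s\mathbf p_T$. From $\|\mathbf z^+-\mathbf p\|\ge1-d>r-1$ we get $\|\mathbf z^--\mathbf p\|<3-r$.

On the other hand, $\mathbf z^-=v\mathbf e-w\mathbf n$ with $v\le a$ and $w>0$, and (2) gives $v^2+(1+w)^2\ge4$. Therefore
$$\|\mathbf z^--\mathbf p\|^2\ge(a-v)^2+4-v^2\ge4-a^2.$$
With $r\ge\sqrt{1+a^2}$, we arrive at $\sqrt{4-a^2}+\sqrt{1+a^2}<3$. This is impossible, since the left side is concave in $a^2$ and equals $3$ at both ends of $[0,3]$.

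**Theorem 4.** *On a curve of reach at least $\rho$ in $\mathbb R^n$, with $d<\rho$, the full-step algorithm with (O) converges monotonically for $r<2\rho-d$.*

**3.5. Neither the radius nor the step can be enlarged.** The sphere shows that $2\rho-d$ is optimal for each $d$. The condition $r+d<2\rho$ is also sharp on each individual surface. Let $\rho'$ exceed the reach of $\Phi$. Then some $\mathbf z$ with $\delta(\mathbf z)<\rho'$ has two closest points $\mathbf x,\mathbf x'$. Put $\mathbf p=\mathbf z+\varepsilon(\mathbf z-\mathbf x)$ with a small $\varepsilon>0$. Now $\mathbf x$ is a footpoint of $\mathbf p$ with $r+d<2\rho'$, but $\mathbf x'$ is strictly closer to $\mathbf p$.

Consider next a steplength $s$, which means that step 2 is applied to $\mathbf x+s(\mathbf p_T-\mathbf x)$. For $0<s<1$ this is the full step for the point $\mathbf p_s=\mathbf x+s(\mathbf p-\mathbf x)$. Since $\|\mathbf p_s-\mathbf x\|+\delta(\mathbf p_s)\le r+d$, Theorems 2–4 give $\|\mathbf x_+-\mathbf p_s\|<sr$ whenever $a>0$. Hence $r_+<r$.

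For $s>1$, take the torus $\big(\sqrt{\xi_1^2+\xi_2^2}-2\big)^2+\xi_3^2=1$, which has reach $1$. Let $\mathbf p=(d-1,0,0)$ and $\beta=2-d$. Near the footpoint $(1,0,0)$,
$$r^2=\beta^2-(\beta-1)\xi_2^2+(\beta+1)\xi_3^2+O(\xi_2^4+\xi_3^4).$$
To first order, each of the three versions multiplies $\xi_2$ by $1+s(\beta-1)$ and $\xi_3$ by $1-s(\beta+1)$. For $s>1$ the second factor has the larger modulus. Hence there are points with $r<\beta<r_+$. The eigenvalue $\beta+1>2$ also confirms the remark on the Hessian in the introduction.

**Theorem 5.** *On every surface $\Phi$, and for every $\rho'$ larger than its reach, there is a point $\mathbf p$ and a start with $r+d<2\rho'$ at which the algorithm is stationary without being at a closest point. Under the hypotheses of Theorems 2–4, every steplength $0<s\le1$ maps the set $\{r<2\rho-d\}$ into itself. For each $s>1$ and each $d<\rho$, this fails on a torus of reach $\rho$.*

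*Remark 3.* Under the hypotheses of Theorems 1–4, all three versions keep the local rate known from [10]. In each case $\|\mathbf x_+-\mathbf p_T\|\le a^2$, so (3) gives
$$a_+=\|T_{\mathbf x_+}(\mathbf p-\mathbf x_+)\|\le b(a+a^2)+a^2\le a(r+3a).$$
Thus $a_k$ decays geometrically, and by (6) so does $r_k-d$. Multiplying the estimates gives $\|\mathbf x_k-\mathbf p^*\|=O((d/\rho)^k)$ for $d>0$. For $d=0$ the convergence is at least quadratic.

**3.6. Summary for a general quadratic function.** Let $F(\mathbf x)=\mathbf x^TQ\mathbf x+2\mathbf q^T\mathbf x+q$, where $Q$ is symmetric and positive definite with extreme eigenvalues $\lambda_{\min},\lambda_{\max}$. Let $\mathbf p=-Q^{-1}\mathbf q$. If $\Phi$ has Euclidean reach at least $\rho_0$, Federer's criterion (1) shows that its reach in the metric of $Q$ is at least $\rho=\rho_0\lambda_{\min}/\sqrt{\lambda_{\max}}$. Any larger lower bound for the reach in that metric may be used instead.

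**Algorithm 1.** *Given $\mathbf x_0\in\Phi$, repeat the following two steps, with all lengths and angles taken in the metric of $Q$.*

1. *Minimize $F$ over the affine tangent space at the current iterate $\mathbf x$, obtaining $\mathbf p_T$.*
2. *Find a normal vector $\mathbf w$ at $\mathbf x$, of length at most $\rho$, such that $\mathbf x_+=\mathbf x+(1-\|\mathbf w\|/\rho)(\mathbf p_T-\mathbf x)+\mathbf w$ satisfies the constraints.*

By Theorem 2, this algorithm decreases $F$ and converges to the global constrained minimizer $\mathbf p^*$, without any steplength control, whenever
$$\sqrt{F(\mathbf x_0)-F(\mathbf p)}+\sqrt{F(\mathbf p^*)-F(\mathbf p)}<2\rho.$$
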